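# ETH-Tight Bounds for Possible Winners in Spatial Voting with Few Candidates

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial spatial voting, $m$ candidates are known points of $\mathbb R^d$, while each voter is only known to lie in an axis-parallel box. Shachnai, Shavitt and Wiese showed that the possible winner problem is fixed-parameter tractable in $m$. We study how far the dependence on $m$ can be improved.

For fixed $d$, a factor of $m^{O(m^2)}$ suffices for all positional scoring rules, and $m^{O(m)}$ suffices for approval voting. Our main results are reductions showing that, under the Exponential Time Hypothesis (ETH), both exponents are optimal up to a constant factor. The first lower bound holds for every $d\ge2$ and one explicit rule with geometrically decreasing scores. The second holds for every $d\ge37$. It rests on an unconditional construction of $q$ points in $\mathbb R^{11}$ and $\Omega(q\log q)$ halfspaces whose incidence vectors have distinct subset sums. If $d$ is part of the input, the problem for approval voting is NP-hard already with two candidates and two voters.

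## 1 Introduction

A spatial election places candidates and voters in $\mathbb R^d$, with one coordinate per issue, and voters favor candidates near them. Imber et al. [8] introduced a version in which each coordinate of a voter is known only up to an interval. The *possible winner* problem $\mathsf{PW}\langle d\rangle$ asks whether the voters can be placed within their boxes so that a designated candidate wins.

The problem is NP-complete for approval voting on the line and for 3-approval in the plane [8]. Shachnai, Shavitt and Wiese [20] solve it in time $f(m)$ times a polynomial, for all scoring rules and, in fixed dimension, for approval voting. Their integer program for scoring rules has up to $1+m!\,2^{m!}$ variables, so the resulting bound on $f$ is triply exponential.

This raises three questions. (1) What is the best $f$ for scoring rules? (2) What is the best $f$ for approval voting? (3) Does approval voting need a bound on the dimension? Table 1 gives our answers.

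| Setting | Upper bound on $f$ (Theorem 1) | Lower bound |
|---|---|---|
| Scoring rules, $d=1$ | $(\log m)^{O(m^2)}$, randomized | not determined here |
| Scoring rules, fixed $d\ge2$ | $m^{O(m^2)}$ | no $m^{o(m^2)}$ under ETH, for one rule (Theorem 2) |
| Approval, fixed $d$ | $m^{O(m)}$ | no $m^{o(m)}$ under ETH, for $d\ge37$ (Theorem 4) |
| Approval, $d$ in the input | none unless P = NP | NP-hard for $m=2$ (Theorem 5) |

*Table 1: Dependence of the running time on the number of candidates.*

First, we encode a 3-CNF formula with $M$ clauses as a planar election with only $O(\sqrt{M/\log M})$ candidates. The rule is $s_m(p)=m^{8(m-p)}$. On our instances it acts like a medal table, comparing first places, then second places, and so on. Large scores are needed, since polynomially bounded scores allow $f(m)=m^{O(m)}$. The second dimension is needed as well, if ETH holds for randomized algorithms.

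Second, we encode such a formula as an approval election with $O(M/\log M)$ candidates in dimension 37. For this we prove that the logarithmic saving in the classical coin-weighing problem can be attained with halfspaces of constant dimension (Theorem 3).

Finally, approval voting is not fixed-parameter tractable in $m$ alone unless P = NP. The introduction of the May 2025 version of [20] announces tractability for unrestricted $d$. Its formal statement, Theorem 5 there, assumes fixed $d$ and is unaffected.

### 1.1 Related Work

Konczak and Lang [14] defined possible winners for partial orders. Betzler and Dorn [3] and Baumeister and Rothe [1] classified the pure scoring rules in that model. For the spatial model, the closest works are [8, 20]. We know of no earlier lower bound there that is superexponential in $m$.

Rohwedder and Węgrzycki [18] and Jansen et al. [10] gave fast algorithms for integer programs with few linking constraints and few distinct columns or blocks. Jansen, Ohnesorge and Schumacher [11] handle convex objectives by reducing to few large variables. Our Lemma 3 is a version of these results, and we claim no novelty for its method. Its pigeonhole step goes back to Eisenbrand and Shmonin [6].

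Bonamy et al. [4] used Lindström's detecting matrices [15] for lower bounds under ETH. Knop, Pilipczuk and Wrochna [13] used them to exclude time $r^{o(r)}$ for integer programs with $r$ rows and $0/1$ coefficients. We borrow their idea of compressing equations. Their columns are unrestricted, whereas ours must be ballots in a space of constant dimension. Most of our work goes into meeting this restriction.

Berendsohn and Kozma [2] studied geometric restrictions in group testing, where tests have Boolean outcomes. The extraction in Theorem 3 follows Pisier's work on Sidon sets [16], and its last step is an argument of Hare and Yang [7].

## 2 Preliminaries

### 2.1 Partial Spatial Voting

Write $[k]=\{1,\dots,k\}$. An instance consists of $m$ candidates in $\mathbb Q^d$, a designated candidate $c^*$, and $n$ voters. Each voter has a product of closed rational intervals, which may be single points. A *completion* chooses a point in each box.

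Under a scoring rule $s_m(1)\ge\dots\ge s_m(m)$, with nonnegative integer scores, a voter gives $s_m(p)$ points to her $p$-th closest candidate. Ties are broken by one fixed order on the candidates' names. In approval voting, each voter has a radius and gives one point to every candidate within that distance. Candidate $c^*$ is a *possible winner* if in some completion nobody has a higher total. The notation $O^*$ hides factors polynomial in the input length, including the binary score vector.

### 2.2 Satisfiability and Ring Systems

ETH implies that 3-SAT with $M$ clauses has no $2^{o(M)}$-time algorithm [9]. Our reductions themselves are unconditional. We stress this because the bibliography of [22] lists a discussion of a refutation of ETH, which we have not examined. If 3-SAT merely has no $2^{O(M^{1-\delta})}$-time algorithm for any $\delta>0$, our reductions still exclude $f(m)=2^{m^{2-\delta}}$ and $f(m)=2^{m^{1-\delta}}$, respectively.

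A *ring system* consists of equations $\sum_{x\in e}x=r_e$ over $N$ binary variables. The equations form three classes, and each class partitions the variables. Equations of classes 1 and 2 have the form $x+x'=1$. The connected components they form, called *rings*, have at most 8 variables. Equations of class 3 have three variables and $r_e\in\{1,2\}$. Every solution has exactly $N/2$ ones.

**Lemma 1.** *A 3-CNF formula with $M$ clauses can be turned in polynomial time into a ring system with $N=\Theta(M)$ that is solvable if and only if the formula is satisfiable.*

*Proof.* By Tovey's linear reduction [21], assume that every clause has three variables and every variable occurs at most four times. A clause $\ell_1\vee\ell_2\vee\ell_3$ holds exactly when fresh binary variables can satisfy
$$\bar\ell_1+a+b=1,\qquad b+\ell_2+c=1,\qquad c+d+\bar\ell_3=1.$$
For each such equation, add the equivalent equation stating that the three negated literals sum to 2. These equations form class 3.

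Each variable now has $j\le4$ positive and $j$ negative occurrences. Give each occurrence its own variable, and arrange these $2j$ variables in a cycle with alternating signs. Require neighbors to sum to 1, using classes 1 and 2 alternately. For $j=1$ the same equation appears in both classes. ∎

### 2.3 Detecting Families

Subsets $D_1,\dots,D_Q$ of a $q$-element set are *detecting* if $\sum_j z_j\mathbf 1_{D_j}\ne0$ for every nonzero $z\in\{-2,\dots,2\}^Q$. Such a family with $q=O(Q/\log Q)$ can be constructed in polynomial time [15]; see [13, Theorem 5]. This order is optimal, since the $2^Q$ subset sums are distinct and so $2^Q\le(Q+1)^q$.

## 3 Parameterized Algorithms for $\mathsf{PW}\langle d\rangle$

This section gives the upper bounds that our reductions will match. As in [20], the *type* of a voter is the set of ballots she can cast.

**Lemma 2.** *For fixed $d$ and given candidates, there are $m^{O(1)}$ ballots and $m^{O(1)}$ types. The type of a voter can be computed in polynomial time.*

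*Proof.* Regard the box corners $\ell,u$, the radius $\rho$ and the position $T$ as $3d+1$ variables. Membership in the box and the ballot are determined by the signs of the $O(m^2)$ polynomials
$$T_i-\ell_i,\qquad u_i-T_i,\qquad |T-c|^2-|T-c'|^2,\qquad |T-c|^2-\rho^2.$$
For fixed degree and number of variables, a sign-invariant cylindrical algebraic decomposition has polynomially many cells and is computable in polynomial time [5]. Put the variables $T$ last. All triples $(\ell,u,\rho)$ in one cell of the induced decomposition then admit the same sign vectors, so they have the same type. ∎

**Lemma 3.** *Suppose we are given nonempty sets $S_\tau\subseteq\{0,\dots,\Delta\}^r$ of total size $Z$, positive integers $n_\tau$, and rational linear inequalities on $\mathbb R^r$. In time $O^*((2rZ\Delta)^{O(r)})$ we can decide whether one can pick $n_\tau$ vectors from each $S_\tau$, with repetition, so that their total satisfies the inequalities.*

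*Proof.* Let $x_{\tau,a}$ count the picks of $a\in S_\tau$, and order these coordinates type by type. Consider a solution $x$ that is lexicographically smallest for its total. Put $L=4r\Delta$ and $K=2rL$.

Call $\tau$ *large* if $n_\tau\ge ZK$. Call $(\tau,a)$ *heavy* if $\tau$ is large and $x_{\tau,a}\ge K$. Each large type has a heavy pair $(\tau,a_\tau)$, which we fix as its *default*. Let $E$ be the set of the other heavy pairs. Each remaining type gets an arbitrary default $a_\tau$.

Let $y$ be the incidence vector of the defaults of the large types. It is lexicographically smallest among the selections of one vector per large type with the same sum, because a smaller $y'$ would give the smaller solution $x-y+y'$. Dynamic programming over the types therefore lists at most $(Z\Delta+1)^r$ options for $y$.

We claim that $|E|<2r$. Otherwise take $2r$ pairs $(\tau_i,a_i)$ from $E$. The $(L+1)^{2r}$ sums $\sum_i z_i(a_i-a_{\tau_i})$ with $0\le z_i\le L$ take at most $(L^2+1)^r$ values, so two of them coincide. Their difference gives a nonzero change of $x$ that preserves the total and every $n_\tau$, and alters only heavy coordinates, each by at most $K$. Both this change and its negative are feasible, contradicting minimality.

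The total of $x$ is
$$\sum_\tau n_\tau a_\tau+w+\sum_{(\tau,a)\in E}x_{\tau,a}(a-a_\tau),$$
where $w$ sums $a-a_\tau$ over the picks in non-heavy pairs. Guess $y$, the set $E$, and the number $h_\tau<ZK$ of non-heavy picks for each type occurring in $E$. For the other types put $h_\tau=\min(n_\tau,ZK)$. Dynamic programming lists all $w$ obtainable with at most $h_\tau$ picks of each type. Their entries have absolute value at most $Z^2K\Delta$.

For each $w$, solve for the fewer than $2r$ nonnegative integers indexed by $E$, subject to the given inequalities and $\sum_{a:(\tau,a)\in E}x_{\tau,a}\le n_\tau-h_\tau$. This takes time $O^*((2r)^{O(r)})$ [12]. Any solution extends to a valid choice by using defaults for the remaining picks. ∎

**Theorem 1.** *For fixed $d$, the problem $\mathsf{PW}\langle d\rangle$ can be solved in time*

1. *$O^*(m^{O(m^2)})$, and also $O^*((m\,s_m(1))^{O(m)})$, for any scoring rule;*
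2. *$O^*(m^{O(m)})$ for approval voting;*
3. *$O^*((\log 2m)^{O(m^2)})$, with randomization, for any scoring rule if $d=1$.*

*Proof.* For the first two items, apply Lemmas 2 and 3. Represent a ballot by its permutation matrix ($r=m^2$, $\Delta=1$) or by its vector of scores ($r=m$). In both cases, winning is a system of linear inequalities on the total.

For $d=1$, the midpoints of candidate pairs cut the line into $R=O(m^2)$ points and open intervals, each with a constant ranking. Use one nonnegative integer variable per piece to count its voters. By Hall's theorem, counts summing to $n$ are realizable exactly when each run of consecutive pieces receives at least as many voters as are confined to it. The randomized algorithm of [17] solves an integer program with $R$ variables in time $O^*((\log 2R)^{O(R)})$. ∎

## 4 Hardness of $\mathsf{PW}\langle 2\rangle$ with Scoring Rules

In this section each uncertain voter is a two-state *switch* that exchanges many pairs of adjacently ranked candidates at once. For each candidate $c$ and position $p$, the number of voters ranking $c$ in the top $p$ serves as one weighing. We first translate a ring system into switches and then realize the switches in the plane.

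Fix a ring system with $N$ variables, where $N$ is large. Put
$$Q=\lceil N^{1/20}\rceil,\qquad b=\lceil(N/\log N)^{1/4}\rceil,\qquad A=Qb,$$
so that $A^3\le N$. Take a detecting family $D_1,\dots,D_Q\subseteq[q]$ with $q=O(Q/\log N)$.

### 4.1 From Ring Systems to Switches

A *label* consists of a left half $(\sigma,\alpha)$ and a right half $(\tau,\beta)$, both in $[Q]\times\{0,\dots,b-1\}$. We label every ring and every class-3 equation. Equations of classes 1 and 2 carry the label of their ring. A variable inherits a first label $(\sigma_1,\alpha_1,\tau_1,\beta_1)$ from its ring and a second label $(\sigma_2,\alpha_2,\tau_2,\beta_2)$ from its class-3 equation.

**Lemma 4.** *Labels can be chosen in polynomial time so that at most $\Lambda=\lceil200N/A^3\rceil+3$ variables have any prescribed values on three of their four halves.*

*Proof.* Spread the rings evenly over the $A^2$ labels. At most $16N/A^2$ variables then share a first label, and at most $16N/A$ share a given half of it.

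Label the class-3 equations one at a time. Call a prescription *full* if at least $200N/A^3$ completely labeled variables meet it. Let $x$ belong to the next equation. At most $16A/200$ full prescriptions consist of the first label of $x$ and a second left half. At most $16A^2/200$ consist of the first left half of $x$ and a second label. The same bounds hold for right halves.

Each of these four kinds excludes at most a $16/200$ fraction of the labels. For the three variables together, the excluded fraction is at most $192/200$. Hence some label adds no variable to a full prescription. ∎

**Groups.** We create left groups and right groups. Each has *data* $(\pi_1,\pi_2,\delta)$, where $\pi_\kappa$ is its *pattern* in *layer* $\kappa\in\{1,2\}$ and $\delta$ is its *digit*. Each side has

- $2\Lambda$ *ordinary* groups for every triple in $[Q]^2\times\{0,\dots,2b-1\}$;
- $A\Lambda$ *hubs* for every triple $(\pi,0,0)$ and every triple $(0,\pi,0)$ with $\pi\in[Q]$.

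So each side has $G=6bQ^2\Lambda=O(N/(Qb^2))$ groups. Number them $0,\dots,G-1$ by nondecreasing digit. Put $B=4qG+4b^2$ and note that $B=\Theta(\sqrt{N/\log N})$.

Give each variable $x$ a left group $g(x)$ with data $(\sigma_1,\sigma_2,b+\alpha_2-\alpha_1)$ and a right group $g'(x)$ with data $(\tau_1,\tau_2,b+\beta_2-\beta_1)$. We require that variables sharing a group have different first labels and different second labels. Two variables that need the same data on one side and share one of their labels agree on three halves. Each variable therefore conflicts with fewer than $2\Lambda$ others on each side, and a greedy assignment succeeds.

An equation with label $(\sigma,\alpha,\tau,\beta)$ receives

- a left hub with data $(\sigma,0,0)$ if it has class 1;
- a right hub with data $(\tau,0,0)$ if it has class 2;
- a left hub with data $(0,\sigma,0)$ and a right hub with data $(0,\tau,0)$ if it has class 3.

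At most $A\Lambda$ variables share a first label, or a second label. We can thus ensure that equations sharing a hub have different labels.

**Switches.** A *switch* consists of a left group $g$, a right group $g'$, and integer *offsets* $o_1,o_2$ satisfying
$$4qG\le o_1\le2B,\qquad o_2=o_1+4qG+b\,\delta(g)+\delta(g').\tag{1}$$
It can be on or off. The *main switch* of $x$ joins $g(x)$ and $g'(x)$, with offsets
$$o_1(x)=B+b\alpha_1+\beta_1,\qquad o_2(x)=B+4qG+b^2+b+b\alpha_2+\beta_2.$$

In each layer $\kappa$, the equations containing $x$ have exactly one left hub and one right hub with nonzero pattern. Add two *helper* switches, joining this left hub to $g'(x)$ and joining $g(x)$ to this right hub. Their offset in layer $\kappa$ is $o_\kappa(x)$, and the equation in (1) determines their other offset. All $5N$ switches satisfy (1), because $0\le b\,\delta(g)+\delta(g')\le4b^2$. All offsets are at most $3B$.

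**Nodes.** Suppose that the groups $g,g'$ of a switch have nonzero patterns $\sigma,\tau$ in layer $\kappa$. We then say that the switch *meets* the nodes $(g,\kappa,o_\kappa,\tau)$ and $(g',\kappa,o_\kappa,\sigma)$. A helper meets nodes only in its own layer.

For the switches of $x$, the triple $(o_\kappa,\sigma,\tau)$ determines the $\kappa$-th label of $x$ and is determined by it. By our assignment of groups, every node that is met is therefore of one of two kinds.

- A node of an ordinary group meets exactly the main switch of one variable and one of its helpers. Its *demand* is 1.
- A node of a hub belongs to one equation $e$ and meets exactly one helper for each variable of $e$. Its demand is $|e|-r_e$.

All other nodes have demand 0. Write $v^*$ for the demand of a node and $v$ for the number of switches meeting it that are on. Always $|v-v^*|\le2$.

**Lemma 5.** *The ring system is solvable if and only if some setting of the switches has $v=v^*$ at all nodes. Moreover, for each layer and label, the left nodes and the right nodes have the same total demand.*

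*Proof.* Identify $x$ with the state of its main switch. The demands at ordinary groups say that all helpers of $x$ have state $1-x$. The demand at a hub then says that its equation holds.

A ring with $2j$ variables contributes demand $2j+j$ on each side. A class-3 equation contributes $3+(3-r_e)$ on each side. ∎

### 4.2 From Switches to $\mathsf{PW}\langle 2\rangle$

Define subsets of $[2q]$ by $L_0=R_0=\emptyset$ and
$$L_\sigma=[q]\cup(q+D_\sigma),\qquad R_\tau=D_\tau\cup(q+[q])\qquad(\sigma,\tau\in[Q]).$$
Thus $L_\sigma\cap R_\tau=D_\tau\cup(q+D_\sigma)$ for nonzero patterns.

In each layer, each group gets a *stack* of $2q$ candidates, called *members*. Member $i$ of a left stack with pattern $\sigma$ has *depth* $3i$ if $i\in L_\sigma$, and $3i+1$ otherwise. Member $i$ of a right stack with pattern $\tau$ has depth $3i$ if $i\in R_\tau$, and $3i+2$ otherwise.

All further candidates except $c^*$ are *fillers*. In layer 2, left group $j<G-1$ gets $b(\delta(j+1)-\delta(j))$ fillers, and right group $j<G-1$ gets $\delta(j+1)-\delta(j)$ fillers. Their depths are distinct integers above $6q+2$, even on the left and odd on the right.

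Let the integer $U$ exceed all depths, and put $S=10G^2U$ and $\varepsilon=1/(100S)$. A candidate of layer $\kappa$, group $j$ and depth $h$ lies on the horizontal axis at
$$-\varepsilon(\kappa S+jGU+h)\quad\text{(left)},\qquad \varepsilon(\kappa S+jU+h)\quad\text{(right)}.$$
Place $c^*$ on this axis at $4\varepsilon S=0.04$. Finally, put $k=4B$ and $\eta=\varepsilon^2/(2k)$. For each $j\in[k]$, add a *lower filler* at $(0,-2j)$ and an *upper filler* at $(0,1+j\eta)$.

There are $m=\Theta(B)$ candidates. Name them so that left candidates win ties against right candidates.

**Lemma 6.** *For every switch there is a voter with exactly two possible rankings, "on" and "off", with the following properties. In layer $\kappa$, the $i$-th members of its two stacks occupy positions $o_\kappa+2i-1$ and $o_\kappa+2i$. If the stacks have patterns $\sigma,\tau$ and $i\in L_\sigma\cap R_\tau$, then the left member comes first exactly in the ranking "on". The two rankings agree otherwise.*

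*Proof.* Let the switch join $g$ and $g'$. Put $\mu=(g'U-gGU)/2$, $t=o_1-2q(g+g')$ and $H=t+\frac12$. By (1), $0\le t\le k$. The voter's box is
$$[\varepsilon(\mu-\tfrac14),\ \varepsilon(\mu+\tfrac14)]\times\{-H\}.$$

Subtract $H^2$ from all squared distances. The result lies in $[0,0.01]$ for candidates on the horizontal axis. It is within $0.01$ of $4j(j-H)$ for lower filler $j$, and at least 2 for upper fillers. So exactly $t$ lower fillers precede all candidates on the horizontal axis, and the other lower and upper fillers follow them. The order among lower and upper fillers is constant on the box.

The candidates on the horizontal axis are ranked by horizontal distance, and $c^*$ is the last of them. For the others, the horizontal distance from $\varepsilon\mu$, divided by $\varepsilon$, is
$$\kappa S+wU+h+(gGU+g'U)/2,$$
where $w=G(j-g)$ on the left and $w=j-g'$ on the right. At the center of the box they are therefore ordered lexicographically by $(\kappa,w,h)$.

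Since $|j-g'|<G$, a left and a right candidate have equal $w$ only if they belong to $g$ and $g'$. The ties are thus exactly the pairs with $i\in L_\sigma\cap R_\tau$. Moving from the center within the box changes differences of horizontal distances by at most $\varepsilon/2$, so it only resolves these ties. All of them go to the left member at or to the left of the center, and to the right member elsewhere.

The two stacks of layer 1 are preceded by $t+2q(g+g')=o_1$ candidates. Those of layer 2 are preceded by $t+4qG+2q(g+g')+b\,\delta(g)+\delta(g')=o_2$ candidates. The depths give the stated positions. ∎

**Lemma 7.** *Let $c$ be a member or $c^*$, and let $p\in[k]$. There is a point whose ranking has $c$ in position $p$ and fillers in all other positions up to $k$.*

*Proof.* Let $c=(a,0)$, $y=1+(p-\frac12)\eta$ and $Y=(a^2+y^2)/(2y)$. The point $(a,Y)$ has distance $Y$ from both $c$ and $(0,y)$. Subtract $Y^2$ from all squared distances from this point. For upper filler $j$ the result is
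$$(j-p+\tfrac12)\,\eta\,(1+j\eta+y-2Y).$$
The last factor lies in $(0,2)$. So the value is negative for $j<p$ and lies in $(0,\varepsilon^2)$ for $j\ge p$. For every remaining candidate other than $c$, it is at least $\varepsilon^2$. ∎

**Theorem 2.** *Consider the scoring rule $s_m(p)=m^{8(m-p)}$ and any fixed $d\ge2$. Then 3-SAT with $M$ clauses reduces in polynomial time to $\mathsf{PW}\langle d\rangle$ with $m=\Theta(\sqrt{M/\log M})$ candidates and fewer than $m^8$ voters. Under ETH, this problem has no $O^*(m^{o(m^2)})$-time algorithm.*

*Proof.* It suffices to treat $d=2$, as further coordinates can be set to zero. Apply Lemma 1 and the construction above, and create the $5N$ voters of Lemma 6.

Let $F_c(p)$ count those of them who rank $c$ in the top $p$, and let $F_c^0(p)$ be this count when all switches are off. If $c$ is member $i$ of the stack of left group $g$ in layer $\kappa$, with pattern $\sigma$, then
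$$F_c(o+2i-1)=F_c^0(o+2i-1)+\sum_{\tau\in[Q]}v(g,\kappa,o,\tau)\,\mathbf 1_{L_\sigma\cap R_\tau}(i).\tag{2}$$
Right members satisfy the symmetric formula with a minus sign, and $F_{c^*}=F^0_{c^*}$.

Define $F_c^*$ by substituting $v^*$ for $v$ in these formulas. Put $f_c(p)=F_c(p)-F_c(p-1)$, and define $f_c^*$ likewise. When we sum over all members, the added and subtracted terms cancel. For $v$ this is immediate, and for $v^*$ it is the second part of Lemma 5. Hence
$$\sum_{c\text{ member}}f_c(p)=\sum_{c\text{ member}}f_c^*(p)\qquad\text{for every }p.\tag{3}$$
Also, $|f_c^*(p)|\le5N+4Q\le m^3$ for large $N$.

Put $\lambda_1=m^6$ and $\lambda_p=m^3$ for $2\le p\le k$. For every pair $(c,p)$ in Lemma 7, add $\lambda_p-f_c^*(p)$ voters at the corresponding point. Add one more for $(c^*,k)$.

A member $c$ now occupies position $p\le k$ exactly $\lambda_p+f_c(p)-f_c^*(p)$ times. Candidate $c^*$ occupies it $\lambda_p$ times for $p<k$, and $\lambda_k+1$ times for $p=k$.

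There are fewer than $m^8$ voters. The position counts of a candidate are therefore the digits of its score in base $m^8$, and scores compare lexicographically. A filler comes first at most $5N+2m^5+1<m^6$ times, so it always loses to $c^*$.

If $v=v^*$, then every member ties with $c^*$ before position $k$ and loses at position $k$. So $c^*$ wins.

Conversely, suppose that $c^*$ wins. We show by induction on $p<k$ that $f_c(p)=f_c^*(p)$ for all members. Equality at the earlier positions forces $f_c(p)\le f_c^*(p)$, and (3) turns all these inequalities into equalities.

Thus $F_c(p)=F_c^*(p)$ for $p<k$. This covers every position affected by a switch, since $3B+4q<k$. For a left stack with nonzero pattern, (2) with $i\in[q]$ gives
$$\sum_{\tau\in[Q]}(v-v^*)(g,\kappa,o,\tau)\,\mathbf 1_{D_\tau}=0.$$
The family is detecting, so $v=v^*$ at all left nodes. The members $i>q$ give the same conclusion at the right nodes. By Lemma 5, the reduction is correct.

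Finally, $m^2\log m=\Theta(M)$, which gives the bound under ETH. ∎

## 5 Hardness of Spatial Approval Voting

Section 4 stored an arbitrary detecting family in the depths of the candidates. This was affordable because each candidate supplied $\Theta(m)$ weighings. In approval voting a candidate supplies only one, so we construct a detecting family that is itself geometric.

### 5.1 Detecting Families of Halfspaces

Let $s$ be a large integer, and put
$$Y=3s^{20},\qquad \Omega=[s]\times\{Y+1,\dots,2Y\},\qquad q=|\Omega|=3s^{21}.$$
Choose $P(i)=a_0+a_1i+a_2i^2+a_3i^3$ with independent uniform coefficients $a_0\in[2Y]$ and $a_1,a_2,a_3\in[s^{17}]$. Then $1\le P(i)\le3Y$ on $[s]$, and $\Pr[P(i)=y]=1/(2Y)$ for every $(i,y)\in\Omega$.

Choose $u,w\in\{0,\dots,s\}$ independently and uniformly. They define the random *arc*
$$D=\{(i,y)\in\Omega:\ y=P(i),\ \min(u,w)<i\le\max(u,w)\}.$$

Extend each $\theta\in\mathbb R^\Omega$ by zero outside $\Omega$, and write $\theta(D)$ for its sum over $D$. Let $\|t\|$ be the distance from $t$ to the nearest integer, and define
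$$|\theta|_*=\bigl(\mathbb E\,\|\theta(D)\|^2\bigr)^{1/2}.$$
Then $|\theta-\theta'|_*\le|\theta|_*+|\theta'|_*$. We will show that $|\theta|_*$ is very rarely small, which forces sums of random arcs to be widely spread.

For each $i\in[s]$ and $h\in[s^3]$, partition $\{i\}\times\mathbb Z$ into arithmetic progressions of difference $h$ and length $s^5$. Their nonempty intersections with $\Omega$ are the *blocks*. There are at most $s^4(Y/s^5+3s^3)\le2q/s^2$ blocks. Put $\gamma=10^{-4}$.

**Lemma 8.** *Let $s$ be sufficiently large, and let $\sigma=100^{-j}\ge s^{-1/4}$ for an integer $j\ge1$. Suppose that $|\theta|_\infty\le\sigma$, that $|\theta|_2\ge\sigma\sqrt q/100$, and that every block sum of $\theta$ has absolute value at most 1. Then $|\theta|_*>2\gamma$.*

*Proof.* Put $Z_i=\theta(i,P(i))$. We first show that if $i_1\notin\{i_2,i_3,i_4\}$, then
$$\mathbb E[Z_{i_1}Z_{i_2}]=O(s^{-5}),\qquad \mathbb E[Z_{i_1}Z_{i_2}Z_{i_3}Z_{i_4}]=O(s^{-5}).\tag{4}$$
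Let $R(i)=(i-i_2)(i-i_3)(i-i_4)$. Its constant coefficient has absolute value at most $s^3$, and the others at most $3s^2$. For $t\in[s^{10}]$, the laws of $P$ and $P+tR$ are therefore at total variation distance $O(s^{-5})$.

Replacing $P$ by $P+tR$ leaves $Z_{i_2},Z_{i_3},Z_{i_4}$ unchanged. As $t$ varies, the value at $i_1$ runs through a progression of difference $|R(i_1)|\in[s^3]$. It splits into at most $s^5$ progressions of our partition and at most $2s^5$ further points. So the average of $Z_{i_1}$ over $t$ has absolute value at most $3s^{-5}$. This proves (4).

Let $\ell=1/(100\sigma^2)$, an integer not exceeding $\sqrt s$. For $0\le u\le s-\ell$ put
$$S_u=\sum_{i=u+1}^{u+\ell}Z_i,\qquad V_u=\sum_{i=u+1}^{u+\ell}\mathbb E Z_i^2.$$
By (4), $\mathbb E S_u^2=V_u+O(1/s)$. In $\mathbb E S_u^4$, the terms in which some index occurs exactly once contribute $O(1/s)$. The other terms contribute at most $3\,\mathbb E(\sum_iZ_i^2)^2\le3\ell\sigma^2V_u=0.03V_u$. Since $\|t\|^2\ge t^2-4t^4$ for all real $t$, we get
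$$\mathbb E\|S_u\|^2\ge V_u/2-O(1/s).$$

Now $\sum_{i\in[s]}\mathbb EZ_i^2=|\theta|_2^2/(2Y)\ge\sigma^2s/20000$, and each term is at most $\sigma^2$. All but at most $2\ell$ indices lie in $\ell$ of the windows. Hence $\sum_uV_u\ge(s/20000-2\ell)/100$, and
$$\sum_u\mathbb E\|S_u\|^2\ge\frac{s}{4\cdot10^6}-O(\sqrt s).$$

For an upper bound on this sum, put $\Theta_u=Z_1+\dots+Z_u$. For every $w$,
$$\|S_u\|^2\le2\|\Theta_{u+\ell}-\Theta_w\|^2+2\|\Theta_u-\Theta_w\|^2.$$
Summing over $u$ and averaging over $w$ and $P$ gives $\sum_u\mathbb E\|S_u\|^2\le4(s+1)|\theta|_*^2$. Therefore $|\theta|_*\ge1/4000-o(1)>2\gamma$. ∎

**Lemma 9.** *Let $J=\lfloor\frac14\log_{100}s\rfloor$. For large $s$, the set $\mathcal B=\{\theta\in[0,1)^\Omega:|\theta|_*\le\gamma\}$ has volume at most $5^{-Jq}$.*

*Proof.* Consider a grid cube of side $\sigma=100^{-j}$, where $1\le j\le J$. Classify the points of $\mathcal B$ in this cube by the integer parts of their block sums. There are at most $(s^5)^{2q/s^2}\le2^q$ classes. By Lemma 8, applied to differences, each class has Euclidean diameter at most $\sigma\sqrt q/100$.

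The subcubes of side $\sigma/100$ that meet one class thus lie in a ball of radius $2\sigma\sqrt q/100$. A ball of radius $a\sqrt q$ in $\mathbb R^q$ has volume at most $(5a)^q$, so there are at most $10^q$ such subcubes. Altogether, at most $20^q$ subcubes of our cube meet $\mathcal B$.

Starting from the $100^q$ cubes of side $1/100$, we obtain
$$\operatorname{vol}\mathcal B\le100^q\cdot20^{Jq}\cdot100^{-(J+1)q}=5^{-Jq}.\qquad∎$$

**Theorem 3.** *For every sufficiently large $s$ and $q=3s^{21}$, there is a detecting family of $\Omega(q\log q)$ arcs, and it can be found in time $2^{O(q\log^2q)}$. Consequently, there are $q$ points in $\mathbb R^{11}$ from which halfspaces cut out a detecting family of this size.*

*Proof.* We obtain many distinct subset sums, then exclude relations with coefficients $\pm1$, and then those with coefficients $\pm2$. All integrals are over $\theta\in[0,1)^\Omega$.

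*Many sums.* Draw $K=Jq$ independent arcs $D_1,\dots,D_K$. The probability that two independent uniform subsets of $[K]$ give the same sum of incidence vectors is $\int\prod_j\cos^2(\pi\theta(D_j))$. Since $\cos^2(\pi t)\le1-4\|t\|^2$, Lemma 9 bounds its expectation over the arcs by $5^{-K}+(1-4\gamma^2)^K$. So we can fix arcs with at least $2^{cK}$ distinct subset sums, for an absolute constant $c>0$.

*Coefficients $\pm1$.* Represent each sum by the lexicographically smallest vector in $\{0,1\}^K$ that produces it. By the Sauer–Shelah lemma, these representatives realize all binary patterns on some $I\subseteq[K]$ with $|I|=\Omega(K)$.

Call $z$ a *relation* if $\sum_jz_j\mathbf 1_{D_j}=0$. Suppose that $z\in\{0,\pm1\}^I$ is a nonzero relation, signed so that its first nonzero entry is $-1$. Take a representative that is 1 wherever $z$ is $-1$, and 0 wherever $z$ is $1$. Adding $z$ gives a smaller binary vector with the same sum, a contradiction.

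*Coefficients $\pm2$.* For $j\in I$ put $t_j=2\pi\theta(D_j)$. By the previous step, $\int\prod_{j\in I}(1+a\cos ht_j)=1$ for every real $a$ and $h\in\{1,2\}$. The inequality $e^{\lambda\cos t}\le\cosh\lambda+\sinh\lambda\cos t$ then gives
$$\int\exp\Bigl(\lambda\sum_{j\in I}\cos ht_j\Bigr)\le(\cosh\lambda)^{|I|}\le e^{\lambda^2|I|/2}.$$

Keep each index of $I$ independently with probability $p=1/100$. Sum $2^{|\operatorname{supp}z|}$ over all relations $z\in\{-2,\dots,2\}^I$ supported on kept indices. The expectation of this sum is
$$\int\prod_{j\in I}(1+4p\cos t_j+4p\cos2t_j)\le e^{32p^2|I|},$$
where we used $1+a\le e^a$ and the Cauchy–Schwarz inequality.

Since $32p<(\ln2)/2$, Markov's inequality shows that, with probability tending to 1, all these relations have support smaller than $p|I|/2$. Also with probability tending to 1, at least $3p|I|/4$ indices are kept. Fix such an outcome, and delete the support of a relation whose support is largest. The remaining indices support no nonzero relation, since adding it would enlarge that support. They give a detecting family of size at least $p|I|/4=\Omega(q\log q)$.

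There are $q^{O(1)}$ arcs, so exhaustive search over families of at most $K$ arcs takes the stated time.

Finally, for $u\le w$ consider
$$(2i-2u-1)(2w+1-2i)-2s^2(y-P(i))^2.\tag{5}$$
At integer points this is odd, and it is positive exactly when $y=P(i)$ and $u<i\le w$. It is an integer combination of the twelve monomials $1,i,\dots,i^6,y,iy,i^2y,i^3y,y^2$. The eleven nonconstant monomials give the embedding into $\mathbb R^{11}$. ∎

### 5.2 Hardness in Fixed Dimension

**Theorem 4.** *Fix $d\ge37$ and $0<\delta<1$. Then 3-SAT with $M$ clauses reduces in time $2^{O(M^\delta)}$ to a polynomial-size instance of $\mathsf{PW}\langle d\rangle$ with approval voting and $O(M/\log M)$ candidates. Under ETH, this problem has no $O^*(m^{o(m)})$-time algorithm.*

*Proof.* It suffices to treat $d=37$. Take a ring system with $N$ variables, and apply Theorem 3 with $s=\lfloor N^{\delta/50}\rfloor$. For large $N$ this gives $Q\le N$ detecting arcs with $Q=\Omega(q\log N)$.

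Split each class of equations into batches of at most $Q$. Give the $j$-th batch its own copy of $\Omega$, shifted upward by $10Yj$, and give its equations $e$ distinct arcs $D_e$ of the shifted family. A shifted cubic meets no other copy.

Embed the points used for class $\kappa$ into the $\kappa$-th factor of $(\mathbb Z^{12})^3$ by the twelve monomials above. This gives a set $\Pi\subseteq\mathbb Z^{36}$ of $O(Nq/Q)=O(N/\log N)$ points. Because of the constant monomial, $\Pi$ and $-\Pi$ are disjoint.

For each variable $x$, concatenate the coefficient vectors of (5) for its three equations, obtaining $w_x\in\mathbb Z^{36}$. For $p\in\Pi$, the integer $w_x\cdot p$ is nonzero. It is positive exactly when $p$ belongs to $A_x=\bigcup_{e\ni x}D_e$.

Choose integers $R$ and $H\ge2$ with $2R>\max|p|^2+4$ and $3H^2>2R\max|w_x\cdot p|+1$. The candidates are the points $(p,0)$ for $p\in\Pi\cup-\Pi$, a *guard* at $(0,2H)$, and $c^*$. Variable $x$ gets a voter with box $\{Rw_x\}\times[H-1/H,\,2H]$ and a rational radius $\rho_x$ such that
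$$\zeta_x:=\rho_x^2-R^2|w_x|^2-H^2\in[0,1].$$
Place $c^*$ out of reach of these voters.

With last coordinate $t$, voter $x$ approves $(p,0)$ exactly when
$$t^2-H^2+|p|^2-2R\,w_x\cdot p\le\zeta_x.$$
She approves the guard exactly when $(2H-t)^2\le H^2+\zeta_x$. Two facts follow.

- She can avoid approving the guard, by taking $t=H-1/H$. Whenever she avoids it, $t<H$, and she approves exactly the points with $w_x\cdot p>0$.
- At $t=2H$ she approves only the guard.

For $p\in\Pi$ let $\beta_p=\sum_er_e\mathbf 1_{D_e}(p)\le2N$. Assign *capacity* $\beta_p$ to $(p,0)$, capacity $N/2-\beta_p$ to $(-p,0)$, and capacity $N/2$ to the guard. Using fixed voters of radius zero, give $c^*$ exactly $2N$ points and every other candidate $2N$ minus its capacity. Then $c^*$ wins exactly when the variable voters respect all capacities.

Given a solution of the ring system, let the $N/2$ true variables avoid the guard and let the others approve only the guard. All capacities are met exactly.

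Conversely, suppose that the capacities are respected, and let $X$ be the set of variables whose voters avoid the guard. Then $|X|\ge N/2$. Each of these voters approves exactly one of $(p,0)$ and $(-p,0)$, whose capacities sum to $N/2$. So the voters of $X$ alone fill both capacities exactly. This means that
$$\sum_e(|e\cap X|-r_e)\,\mathbf 1_{D_e}=0.$$
The coefficients lie in $\{-2,\dots,2\}$. Applying the detecting property in each batch shows that $X$ solves the ring system.

Finally, $m\log m=O(M)$, which gives the bound under ETH. ∎

### 5.3 Hardness in Unbounded Dimension

Excluding a candidate from an approval ballot is a nonconvex quadratic constraint. As in Sahni's hardness proof for quadratic programming [19], such a constraint can force a point toward a corner of its box.

**Theorem 5.** *If $d$ is part of the input, the possible winner problem for spatial approval voting is NP-hard with two candidates and two voters.*

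*Proof.* We reduce from Partition: given a vector $a$ of $h$ positive integers, decide whether $a\cdot T=0$ for some $T\in\{\pm1\}^h$. Put $W=h+4|a|^2$ and $\rho=(W+1)/2$. The candidates, in $\mathbb R^{h+1}$, are
$$c^*=(-2a,\ (W-1)/2),\qquad c=(-a,\ z).$$
Here $z$ is a rational number, found by bisection, such that $\eta=h+|a|^2+z^2-\rho^2$ satisfies $0<\eta<1/(3\max_ia_i)$.

One voter is fixed at $c$ with radius zero. The other has box $[-1,1]^h\times\{0\}$ and radius $\rho$. So $c^*$ wins exactly when the second voter approves $c^*$ but not $c$.

At the position $(T,0)$, put $u=a\cdot T$ and $g=h-|T|^2\ge0$. The squared distances to $c^*$ and $c$ are $\rho^2+4u-g$ and $\rho^2+\eta+2u-g$. Thus $c^*$ wins exactly when
$$4u\le g<2u+\eta.$$

A solution of Partition gives $u=g=0$, which satisfies this condition. Conversely, the condition implies $|u|<\eta/2$ and $\sum_i(1-|T_i|)\le g<2\eta$. Round $T$ to a nearest $T'\in\{\pm1\}^h$. Then $|a\cdot T'|<\eta/2+2\eta\max_ia_i<1$, so $a\cdot T'=0$. ∎

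## 6 Conclusion

Under ETH, the best dependence on the number of candidates is $m^{\Theta(m^2)}$ for the class of all scoring rules in each fixed dimension $d\ge2$, and $m^{\Theta(m)}$ for approval voting in each fixed dimension $d\ge37$. Unless P = NP, the tractability of approval voting does not extend to unbounded dimension.

We have not determined the best bound for scoring rules on the line, for individual rules such as Borda, or for approval voting with $d<37$. We made no attempt to minimize the constant 37. A natural next question is whether disks can cut out a detecting family of size $\Omega(q\log q)$ from $q$ points in the plane.
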